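# On the Capacity of the Plain (1,λ) Evolution Strategy to Learn the Inverse Hessian at Every Population Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the $(1,\lambda)$ Evolution Strategy with isotropic Gaussian mutations of constant strength on a quadratic landscape with Hessian $\mathcal H$, and study the covariance matrix of the winners accumulated along one run. If the parent is held fixed, the winners' covariance is known to become proportional to $\mathcal H^{-1}$ as $\lambda\to\infty$. We show that no large population is needed when each winner becomes the next parent. For every $\lambda\ge2$, every dimension and every positive definite $\mathcal H$, we determine the covariance up to absolute constant factors. Up to such factors it is a multiple of $\mathcal H^{-1}$, whatever the condition number. The only exception is a logarithmic distortion, which we also determine, when one eigenvalue dominates the trace. When $\operatorname{tr}\mathcal H/\|\mathcal H\|\to\infty$ we derive an asymptotically exact formula for all population sizes. For populations of practical size it reads $\frac{\operatorname{tr}\mathcal H}{4c_\lambda^2}\mathcal H^{-1}$, where $c_\lambda$ is the classical progress coefficient.

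## 1 Introduction

Evolution Strategies (ESs) search continuous landscapes by Gaussian mutation and rank-based selection. An old hypothesis holds that the statistics of the selected individuals reveal the inverse Hessian of the landscape [15]. For strategies that adapt their mutation distribution, versions of this hypothesis have been established in infinite-population models [1, 3], for a strategy that estimates curvature from function values [9], and for CMA-ES [8].

Shir, Roslund and Yehudayoff [16] asked whether selection has this capacity by itself, without any adaptation. They held the parent at the optimum, accumulated the winners of $(1,\lambda)$-selection, and proved that the resulting covariance matrix $\mathcal C$ commutes with the Hessian $\mathcal H$. Shir and Yehudayoff [17] then proved, for any fixed parent, that $\mathcal C$ becomes proportional to $\mathcal H^{-1}$ as $\lambda\to\infty$. They point out two limitations: the static model need not reflect a real search, and the required populations seem impractical. The second limitation is inherent in that model. With the parent at the optimum, the eigenvalues of $\mathcal C$ lie between a constant multiple of $\lambda^{-2}$ and $1$ (see Eq. 1 and Lemma 1 below). Hence the condition number $\kappa(\mathcal{HC})$ is at least of order $\kappa(\mathcal H)/\lambda^2$.

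This paper removes both limitations. We let the $(1,\lambda)$-ES run from an arbitrary starting point, still with isotropic mutations and no adaptation, and accumulate its winners. We prove that **two offspring per generation suffice to learn the inverse Hessian**. Writing $h_1\ge\dots\ge h_n$ for the eigenvalues of $\mathcal H$, we obtain, for every $\lambda\ge 2$,
$$\kappa(\mathcal{HC})\le \text{const}\cdot\log\Big(e+\frac{h_1}{h_2+\dots+h_n}\Big)$$
with an absolute constant. This follows from two-sided bounds on every eigenvalue of $\mathcal C$ (Theorem 1), which also show that the logarithm is necessary. When $\operatorname{tr}\mathcal H/h_1\to\infty$ we compute $\mathcal C$ up to a factor $1+o(1)$, with no assumption on $\kappa(\mathcal H)$ (Theorem 2).

The closest earlier idea is the *equipartition assumption* of Beyer, Arnold and Meyer-Nieberg [4, 5]. In their approximate analysis of steady states on noisy ellipsoids, every principal axis is taken to contribute equally to the expected objective value. We know of no earlier proof of such a statement for a rank-based ES. Our results prove it for the noiseless $(1,\lambda)$-ES and show where it fails. Variances inversely proportional to curvature also arise in a simplified linear model of a value-weighted ES [10], and a small-mutation description of selection as noisy normalized gradient descent is given in [18]. Here we analyze the exact Markov chain.

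Section 2 states the problem and studies a single selection step. Section 3 formulates the covariance matrix and derives the identities on which the proofs rest. Section 4 proves the inverse relation at every population size, Section 5 derives the exact high-dimensional form, and Section 6 concludes.

## 2 Statistical Landscape Learning Along a Run

Our research question is the following:

> If a $(1,\lambda)$-ES with isotropic mutations and no adaptation is left to run, how is the covariance matrix of its winners related to the Hessian at a given finite $\lambda$?

### 2.1 The Problem and the Model

Let $n\ge2$ and $\lambda\ge2$, and let $J(x)=x^T\mathcal Hx$ on $\mathbb R^n$, with $\mathcal H$ positive definite.

> **Algorithm 1: statistical sampling along a $(1,\lambda)$ run**
>
> 1. Start at any $x_0\in\mathbb R^n$.
> 2. For $t=0,\dots,N-1$, draw independent $z_1,\dots,z_\lambda\sim\mathcal N(0,\mathbf I)$, and let $x_{t+1}$ be the point $x_t+z_k$ with the smallest value of $J$.
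> 3. Output the empirical covariance $\mathcal C^{\rm stat}$ of the winners $x_t$, and the empirical covariance $\mathcal M^{\rm stat}$ of the midpoints $(x_t+x_{t+1})/2$.

The algorithm uses only ranks and does not need to know the optimum. A mutation strength $\sigma$ would multiply the limiting outputs by $\sigma^2$. By rotation invariance we take $\mathcal H=\operatorname{diag}[h_1,\dots,h_n]$ with $h_1\ge\dots\ge h_n>0$.

### 2.2 Probability Functions of the Selection Step

Given a parent $X=x$, let $Y\sim\mathcal N(x,\mathbf I)$ be an offspring. Let $F$ and $f$ be the distribution function and the density of $J(Y)$; both depend on $x$. Since $n\ge2$, $f$ is bounded, and it is continuous and positive on $(0,\infty)$. Marginals of log-concave functions are log-concave [14], so $F$ is log-concave. So is the distribution function of any partial sum of $\sum_ih_iY_i^2$.

With $\varphi$ the standard Gaussian density, the winner $X'$ has density [16, 17]
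$$\varphi(y-x)\,w(J(y)),\qquad w=\lambda(1-F)^{\lambda-1}\le\lambda. \tag{1}$$
Let $\omega=J(X')$ be the best value and $\omega_2$ the second best. Given $\omega_2$, the winner is distributed as $Y$ conditioned on $J(Y)\le\omega_2$. The quantiles $U=F(\omega)$ and $U_2=F(\omega_2)$ are distributed as the two smallest of $\lambda$ uniform variables, independently of the parent.

We measure the strength of selection by
$$b_x(u)=\frac{2f}{F}\big(F^{-1}(u)\big),\qquad B=-\frac{2w'(\omega)}{w(\omega)}=\frac{(\lambda-1)U}{1-U}\,b_X(U),\qquad b_*=b_X(U_2). \tag{2}$$
The function $b_x$ is nonincreasing, by log-concavity. Comparing the densities of $U$ and $U_2$ gives $\mathbb EB=\mathbb Eb_*$.

**Lemma 1.** *Let $\psi\ge0$ be nondecreasing, of polynomial growth. Then $\mathbb E[\psi(|X_i'|)\mid x]$ is nonincreasing in $\lambda\ge1$. In particular,*
$$\mathbb E[X_i'^2\mid x]\le x_i^2+1,\qquad \mathbb E[\psi(|X_i'|)\mid x]\le(\lambda+1)\,\mathbb E[U\psi(|X_i'|)\mid x].$$

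*Proof.* Given $\omega_2=s$, the density of $|X_i'|$ at $t$ is proportional to that of $|Y_i|$ times $F_{-i}(s-h_it^2)$, where $F_{-i}$ is the distribution function of the remaining terms of $J(Y)$. For $s<s'$, the ratio $F_{-i}(s'-a)/F_{-i}(s-a)$ is nondecreasing in $a$, by log-concavity. Hence $|X_i'|$ increases stochastically with $s$. Also, $\omega_2$ decreases stochastically with $\lambda$, where $\omega_2=\infty$ for $\lambda=1$. This proves the monotonicity.

The first inequality compares $\lambda$ with $1$. The second compares $\lambda$ with $\lambda+1$, a change that multiplies Eq. 1 by $\frac{\lambda+1}{\lambda}(1-U)$. ∎

We estimate $b_x$ by exponential tilting. Weighting $P_0=\mathcal N(x,\mathbf I)$ by $e^{-tJ/2}$ gives a product Gaussian law $P_t$ with means $x_i/(1+th_i)$ and variances $1/(1+th_i)$. Twice its relative entropy is
$$K(t,x)=2\,\mathrm{KL}(P_t\|P_0)=\sum_ik(th_i,x_i^2),\qquad k(s,v)=\log(1+s)-\frac s{1+s}+\frac{s^2v}{(1+s)^2}. \tag{3}$$
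It increases strictly from $0$ to $\infty$ as $t$ does.

**Lemma 2.** *For all $x$, $u\in(0,1)$ and $\varepsilon\in(0,1]$,*
$$K\big((1-\varepsilon)b_x(u),x\big)\le2\log\frac1u+\frac2\varepsilon,\qquad K\big((1+\varepsilon)b_x(u),x\big)\ge2\log\frac1u-\frac6\varepsilon .$$

*Proof.* Put $q=\log F(J(Y))$ and $q_0=\log u$. Under $P_t$, the density of $q$ on $(-\infty,0)$ is proportional to $\exp(q-\frac t2F^{-1}(e^q))$. Its logarithmic derivative is $1-t/b_x(e^q)$.

For $t=(1-\varepsilon)b_x(u)$, this derivative is at least $\varepsilon$ on $q\le q_0$, so $\mathbb E_t(q_0-q)_+\le1/\varepsilon$. The ratio $dP_t/dP_0$ is a nonincreasing function of $e^q\in(0,1)$ with integral one, and so it is at most $e^{-q}$. Thus $\mathrm{KL}\le-\mathbb E_tq\le-q_0+1/\varepsilon$.

For $t=(1+\varepsilon)b_x(u)$ we get $\mathbb E_t(q-q_0)_+\le1/\varepsilon$ in the same way. Apply the variational inequality $\mathrm{KL}\ge\mathbb E_tg-\log\mathbb E_0e^g$ to $g=-2(q-q_0)_+$. Since $\mathbb E_0e^g\le2u$, we obtain $\mathrm{KL}\ge-q_0-3/\varepsilon$. ∎

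**Notation.** We write $\xi_i=h_iX_i^2$ and $\xi_i'=h_iX_i'^2$, and $\|\cdot\|_r$ for the $L^r$ norm. The progress coefficient $c_\lambda$ is the expected maximum of $\lambda$ independent standard normal variables. It satisfies $c_\lambda^2\le2\log\lambda$, with ratio tending to one as $\lambda\to\infty$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute positive constants unless stated otherwise.

## 3 Formulation of the Stationary Covariance Matrix

We first check that the outputs of Algorithm 1 converge, and that the commutation theorem of [16] holds for a moving parent.

**Lemma 3.** *The chain $(x_t)$ has a unique invariant law, all of whose moments are finite. Let $X$ have this law and let $X'$ be its successor. From every starting point, almost surely as $N\to\infty$,*
$$\mathcal C^{\rm stat}\to\mathcal C=\mathbb E\,XX^T,\qquad\mathcal M^{\rm stat}\to\mathcal M=\tfrac14\,\mathbb E\,(X+X')(X+X')^T.$$
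*Both limits are diagonal in the eigenbasis of $\mathcal H$.*

*Proof.* The transition density is positive and continuous, so the chain is irreducible and aperiodic, and compact sets are small. By concavity of the square root,
$$\mathbb E\big[\sqrt{J(X')}\mid x\big]-\sqrt{J(x)}\le\frac{-2c_\lambda|\mathcal Hx|+\lambda\operatorname{tr}\mathcal H}{2\sqrt{J(x)}}\le-\tfrac12c_\lambda\sqrt{h_n}$$
for large $|x|$. The increment of $\sqrt J$ is at most $\max_k\sqrt{J(z_k)}$ in absolute value, and this variable has all exponential moments. Hence $\exp(\epsilon\sqrt J)$ satisfies the geometric drift condition for small $\epsilon>0$. By [13, Theorems 15.0.1 and 17.0.1], the chain is positive Harris recurrent, this function is integrable, and the law of large numbers holds. The same applies to the chain of consecutive pairs.

Changing the sign of one coordinate preserves the transition law. By uniqueness it preserves the law of $(X,X')$, so the means and the off-diagonal entries vanish. ∎

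From now on $(X,X')$ is this stationary pair. Integration by parts in Eq. 1 gives
$$\mathbb E[(X_i'-X_i)\chi]=\mathbb E[\partial_i\chi]-h_i\,\mathbb E[BX_i'\chi], \tag{4}$$
where $\chi=\chi(X,X')$ is locally Lipschitz in $X'$, $\partial_i$ is the derivative in $X_i'$, and both $\chi$ and $\partial_i\chi$ have polynomial growth. This is Stein's identity, whose use in selection theory goes back to Lande and Arnold [12].

As in the virial argument of statistical mechanics, we choose $\chi$ so that the left side vanishes by stationarity. The choice $\chi=X_i'+X_i$ gives an exact form of equipartition:
$$\boxed{\,h_i\,\mathbb E\big[B\,X_i'(X_i'+X_i)\big]=1\quad\text{for every } i.\,} \tag{5}$$
**The scalar $B$ is the same for all coordinates.** If it were deterministic, Eq. 5 would say that $\mathcal M=(2B\mathcal H)^{-1}$. The rest of the paper controls its fluctuations.

Given $X$ and all the $|X_j'|$, the value of $B$ is determined, and by Eq. 1 the conditional mean of $X_iX_i'$ is nonnegative. We call this the *sign property*. It shows that both terms in Eq. 5 are nonnegative. Using also $\chi=X_i$ in Eq. 4, we get
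$$\mathbb E[B\xi_i']\le1,\qquad\tfrac12\mathbb E(X_i'-X_i)^2=\mathbb E[X_i(X_i-X_i')]=h_i\mathbb E[BX_iX_i']\le1. \tag{6}$$

**Lemma 4.** *Let $\tilde U$ be independent of $X$, with density $\lambda(\lambda+1)u(1-u)^{\lambda-1}$ on $(0,1)$. For every $i$ and every integer $r\ge1$,*
$$\mathbb E\xi_i\ge\frac1{30\,\mathbb Eb_*},\qquad\|\xi_i\|_r\le3(r+1)(2r+1)\,\Big\|\frac{1-\tilde U}{b_X(\tilde U)}\Big\|_r .$$

*Proof.* Write $x=X_i$ and $y=X_i'$. For the lower bound, put $a^2=12\,\mathcal C_{ii}$, $p=x/a$, $q=y/a$, and
$$\chi=\frac{p+q}{a(1+p^2)(1+q^2)}.$$
Then $(y-x)\chi=\frac1{1+p^2}-\frac1{1+q^2}$ has mean zero, $y\chi\le5/4$, and
$$a^2\,\partial_y\chi=\frac{1-q^2-2pq}{(1+p^2)(1+q^2)^2}\ge1-2p^2-4q^2 .$$
The last expression has mean $1/2$. Eq. 4 now gives $\frac54h_i\mathbb EB\ge1/(24\,\mathcal C_{ii})$.

For the upper bound, take $\chi=\sum_{j=0}^{2r+1}x^jy^{2r+1-j}$. Then $(y-x)\chi=y^{2r+2}-x^{2r+2}$ has mean zero. By the sign property, every term of $By\chi$ has nonnegative mean. Keeping only the term $j=0$, and applying Hölder's inequality to the terms of $\partial_y\chi$, we obtain
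$$\mathbb E[B\xi_i'^{\,r+1}]\le(r+1)(2r+1)\,\mathbb E\xi_i^r .$$
By Lemma 1 and Hölder's inequality,
$$\mathbb E\xi_i^r\le\mathbb E[(\lambda+1)U\xi_i'^{\,r}]\le\big(\mathbb E[B\xi_i'^{\,r+1}]\big)^{\frac r{r+1}}\big(\mathbb E[((\lambda+1)U)^{r+1}B^{-r}]\big)^{\frac1{r+1}} .$$
By Eq. 2 and $\frac{\lambda+1}{\lambda-1}\le3$, the last expectation is at most $3^r\,\mathbb E[((1-\tilde U)/b_X(\tilde U))^r]$. Combining the two displays proves the claim. ∎

## 4 The Inverse Relation at Every Population Size

**Theorem 1.** *Let $n\ge2$, $\lambda\ge2$ and $\mathcal H\succ0$ be arbitrary. Define $\beta>0$ and $\Lambda$ by*
$$\det(\mathbf I+\beta\mathcal H)=\lambda^2,\qquad\Lambda=\log\Big(e+\frac1{\beta(h_2+\dots+h_n)}\Big).$$
*Then, with absolute constants,*
$$\boxed{\ \mathcal C_{11}\asymp\frac1{\beta h_1},\qquad\mathcal C_{ii}\asymp\frac1{\Lambda\,\beta h_i}\quad(i\ge2).\ }$$

The proof occupies the three subsections below. Rescaling $\mathcal H$ does not change the chain, so **in all remaining proofs we normalize $\beta=1$**, that is, $\prod_i(1+h_i)=\lambda^2$. Put
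$$a_i=\frac{h_i}{1+h_i},\qquad D=\sum_ia_i,\qquad D'=D-a_1,\qquad\tau=\min\{1,D'\},\qquad\mathcal S=\{i:h_i\le1\}.$$
Since $1-D\le\prod_i(1-a_i)=\lambda^{-2}$, we have $D\ge3/4$.

### 4.1 The Upper Bound

**Lemma 5.** *For each integer $r\ge1$, $\max_i\|\xi_i\|_r$ is bounded by a constant depending only on $r$.*

*Proof.* Let $\mu=\max_i\|\xi_i\|_r$, which is finite by Lemma 3. We bound the right side in Lemma 4 by a small multiple of $\mu$ plus a constant.

Fix $M_0\ge e$. Put $p_i=h_i/(M_0+h_i)$ and $A=\sum p_i\xi_i/\sum p_i$, so that $\|A\|_r\le\mu$. For $M\ge M_0$,
$$g(M):=\sum_i\log\frac{1+h_i}{1+h_i/M}=\int_1^M\sum_i\frac{h_i}{t+h_i}\,\frac{dt}t\ \ge\ \log M_0\sum_ip_i .$$
Eq. 3 gives $K(1/M,X)\le2\log\lambda-g(M)+M^{-1}\sum p_i\xi_i$. Hence
$$K(1/M,X)\le2\log\lambda-\tfrac12g(M)\qquad\text{if }M\ge\max\{M_0,\ 2A/\log M_0\}. \tag{7}$$
Expanding the product gives $\prod(1+h_i/M)\le1+\lambda^2/M$, and so $e^{-g(M)}\le\lambda^{-2}+M^{-1}$.

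Suppose that $u\le u_0:=e^{-4}\lambda^{-1/2}$, and that in addition $M\ge e^{13}(\lambda u)^4$. Then $e^{-g(M)}<e^{-12}(\lambda u)^{-4}$, and Eq. 7 yields $K(1/M,X)<2\log(1/u)-6$. Lemma 2 with $\varepsilon=1$ gives $2b_X(u)>1/M$. Thus
$$\frac1{b_X(u)}\le2\max\Big\{M_0,\ \frac{2A}{\log M_0},\ e^{13}(\lambda u)^4\Big\}\qquad(u\le u_0). \tag{8}$$
Every moment of $\lambda\tilde U$ is bounded uniformly in $\lambda$.

For $u>u_0$, the density of $\tilde U$ is at most $\lambda(\lambda+1)e^{-(\lambda-1)u_0}\le C_r\lambda^{-2r}$, where $C_r$ denotes constants depending only on $r$. Concavity of $\log F$, together with $\log\frac{1+u}{2u}\ge\frac{1-u}2$, gives
$$\frac{1-u}{b_x(u)}\le F^{-1}\Big(\frac{1+u}2\Big)-F^{-1}(u).$$
The $r$-th power of the right side has integral over $(0,1)$ at most $C_r\mathbb E|J(Y)-\mathbb EJ(Y)|^r$. For Gaussian polynomials of degree two, the $L^r$ norm is at most $C_r$ times the $L^2$ norm [11, Theorem 5.10]. Moreover,
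$$\operatorname{Var}(J(Y)\mid X)=\sum_i(2h_i^2+4h_i\xi_i), \tag{9}$$
and this has $L^r$ norm at most $4\lambda^4(1+\mu)$, because $\sum h_i\le\lambda^2$. So the range $u>u_0$ contributes at most $C_r\sqrt{1+\mu}$ to the norm in Lemma 4.

Together with Eq. 8, this gives
$$\mu\le C_r\big(M_0+\mu/\log M_0+\sqrt{1+\mu}\big),$$
with $C_r$ independent of $M_0$. Choosing $\log M_0\ge2C_r$ bounds $\mu$. ∎

### 4.2 The Lower Bound

By Lemma 4, we need an upper bound on $\mathbb Eb_*$. Selection is strong when the parent is unusually close to the optimum, so we show that this is rare. The reason is that one selection step changes the mutation law by at most $\log\lambda$ in relative entropy. The next proof combines Hardy's inequality with a discrete version of the entropy and time-reversal estimates known for diffusions [6, 7].

**Lemma 6.** *Let $\alpha_i\in[0,1]$ for $i\in\mathcal S$, with $\sum\alpha_i\ge4$. Then*
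$$\mathbb E\Big[\Big(\sum_{i\in\mathcal S}\alpha_i^2(1+X_i^2)\Big)^{-1}\Big]\lesssim\frac D{(\sum\alpha_i)^2}.$$

*Proof.* By Eq. 1, the law of $X'$ given $X$ has relative entropy at most $\log\lambda$ with respect to $\mathcal N(X,\mathbf I)$. Relative entropy with respect to a product measure is superadditive over blocks of coordinates. A single coordinate $i$ contributes at least $-\frac12\log(e\,\mathcal C_{ii})$ on average, because the conditional differential entropy of $X_i'$ is at most $\frac12\log(2\pi e\,\mathcal C_{ii})$. By Lemma 5, the average contribution $\mathcal I$ of the block $\mathcal S$ therefore satisfies
$$2\mathcal I\le\sum_{i\in\mathcal S}\log(1+h_i)+\sum_{i\notin\mathcal S}\log\big(e(1+h_i)\mathcal C_{ii}\big)\lesssim D .$$

Now restrict all vectors to $\mathcal S$. Let $p$ be the density of $X$, and $p_2$ that of $(X,X')$. By convexity of relative entropy,
$$\mathbb E\log\frac{p_2(X,X')}{p(X)\varphi(X'-X)}\le\mathcal I .$$
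Since $p$ is bounded and has a second moment, $\mathbb E\log p(X)=\mathbb E\log p(X')$ is finite. So the same inequality holds with denominator $p(X')\varphi(X-X')$.

Let $Z$ be an independent standard Gaussian vector, and put $W=(X+X'+Z)/2$. If $(X,X')$ had density $p(x)\varphi(x'-x)$, then $X'-W$ would have law $\mathcal N(0,\mathbf I/2)$ and be independent of $W$. A law with mean $m$ has relative entropy at least $|m|^2$ with respect to $\mathcal N(0,\mathbf I/2)$. Data processing and the chain rule thus give $\mathbb E\big|\mathbb E[X'-W\mid W]\big|^2\le\mathcal I$. The reversed inequality gives the same bound for $X-W$. These two vectors sum to $-Z$, so
$$\mathbb E\big|\mathbb E[Z\mid W]\big|^2\le4\mathcal I .$$

Put $\mathcal A=\operatorname{diag}[\alpha_i]$, $R(y)=|\mathcal Ay|^2+\epsilon$ and $v(y)=\mathcal Ay/R(y)$. Then $\operatorname{div}v\ge(\operatorname{tr}\mathcal A-2)/R$ and $|v|^2\le1/R$. Integration by parts in $Z$ yields
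$$(\operatorname{tr}\mathcal A-2)\,\mathbb E\frac1{R(W)}\le2\,\mathbb E[Z\cdot v(W)]\le4\Big(\mathcal I\ \mathbb E\frac1{R(W)}\Big)^{1/2}.$$
Letting $\epsilon\to0$, we get $\mathbb E|\mathcal AW|^{-2}\le64\,\mathcal I/(\operatorname{tr}\mathcal A)^2$. By Lemma 1, $\mathbb E[W_i^2\mid X]\le1+X_i^2$, and Jensen's inequality finishes the proof. ∎

**Lemma 7.** *Let $\zeta$ be independent of $X$, with $\Pr\{\zeta\ge t\}\le e^{4-t}$ for all $t$. For $M\ge1$,*
$$\Pr\{K(M,X)\le2\log\lambda+\zeta\}\lesssim\min\{M^{-1},\ \tau^{-2}M^{-4/3}\}.$$
*The same bound holds for $\Pr\{b_*\ge2M\}$. Consequently $\mathbb Eb_*\lesssim\Lambda$.*

*Proof.* We may assume $M^{1/3}\ge4e^3$. Let $T=\{i:h_i<M^{-2/3}\}\subseteq\mathcal S$, $D_T=\sum_{i\in T}a_i$ and $\alpha_i=Mh_i/(1+Mh_i)$. For every $i$,
$$k(Mh_i,X_i^2)-\log(1+h_i)\ge\log(Ma_i/e).$$
For $i\in T$ we use instead $k(Mh_i,X_i^2)\ge\frac12\alpha_i^2(1+X_i^2)$ and $\log(1+h_i)\le2a_i$. The event in question then implies
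$$\sum_{i\notin T}\log\frac{Ma_i}e+\frac12\sum_{i\in T}\alpha_i^2(1+X_i^2)\le\zeta+2D_T. \tag{10}$$
For $i\notin T$ we have $Ma_i\ge M^{1/3}/2\ge2e^3$.

*Case $D_T\le D'/2$.* Here $\sum_{i\ge2,\,i\notin T}a_i\ge D'/2$. Hence $1\notin T$, and $D_T$ is at most the number of indices outside $T$. A product of numbers that are each at least $2$ is at least their sum, so Eq. 10 gives
$$e^\zeta\ge\prod_{i\notin T}\frac{Ma_i}{e^3}\ge\frac{M^{1/3}}{2e^3}\cdot\frac{MD'}{2e^3}.$$
This has probability $\lesssim\tau^{-1}M^{-4/3}$.

*Case $D_T>D'/2$.* Here $\sum_T\alpha_i\ge M^{2/3}D'/4$. If the right side is below $4$, the bound $\tau^{-2}M^{-4/3}$ is trivial. Otherwise, Eq. 10, Markov's inequality, independence and Lemma 6 bound the probability by a constant times
$$\mathbb E[\zeta_++2D]\cdot\frac{D}{M^{4/3}D'^2}\lesssim\tau^{-2}M^{-4/3},$$
where we used $3/4\le D\le1+D'$.

The bound $M^{-1}$ follows from this if $D'\ge1/2$. If $D'<1/2$, then $a_1\ge1/4$ and $\sum_{i\ge2}\log(1+h_i)\le1$. Keeping only the first term of $K$, the event implies $\zeta\ge\log(M/(4e^2))$, which has probability $\lesssim M^{-1}$.

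Finally, Lemma 2 with $\varepsilon=1/2$ gives $K(b_*/2,X)\le2\log\lambda+\zeta$ for $\zeta=4-2\log(\lambda U_2)$. This $\zeta$ is admissible, since $\Pr\{\lambda U_2\le t\}\le t^2/2$. Integrating the tail bound, split at $M=\tau^{-6}$, gives $\mathbb Eb_*\lesssim\log(e/\tau)$. With $\eta=\sum_{i\ge2}h_i$ we have $D'\ge\eta/(1+\eta)$, so $\log(e/\tau)\lesssim\Lambda$. ∎

### 4.3 A Dominant Eigenvalue

Lemmas 4, 5 and 7 give $\Lambda^{-1}\lesssim\mathbb E\xi_i\lesssim1$ for all $i$. This proves Theorem 1 whenever $\eta=\sum_{i\ge2}h_i$ is at least an absolute constant. The next lemma covers the remaining case and completes the proof.

**Lemma 8.** *If $\eta$ is below a sufficiently small absolute constant, then $\mathbb E\xi_1\gtrsim1$, and $\mathbb E\xi_i\lesssim1/\log(1/\eta)$ for $i\ge2$.*

*Proof.* The normalization gives $\lambda^2/2\le h_1\le\lambda^2$. By Eq. 1, the density of $X_1$ is at most $\lambda$, so $\mathbb E\xi_1\gtrsim h_1/\lambda^2\gtrsim1$.

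Fix $i\ge2$ and let $\mathcal E=\{\sum_{j\ge2}h_j\xi_j\le\sqrt\eta\}$. By Lemma 5,
$$\mathbb E[\xi_i;\mathcal E^c]\le\eta^{-1/2}\sum_{j\ge2}h_j\mathbb E[\xi_i\xi_j]\lesssim\sqrt\eta .$$
For a parent $x$, write $J(Y)=h_1Y_1^2+m+R$, where $m$ is the mean of $\sum_{j\ge2}h_jY_j^2$. On $\mathcal E$ we have $\mathbb ER^2\le6\sqrt\eta$, as in Eq. 9.

We first show that parents with bounded $X_1$ carry a fixed share of $\mathbb E\xi_i$. By Lemma 1, the drift $\mathbb E[|X_1'|\mid x]-|x_1|$ is at most $1$, and is also at most its value for two offspring $Y,\tilde Y$. For two offspring,
$$|X_1'|\le\min\{|Y_1|,|\tilde Y_1|\}+\big(|R-\tilde R|/h_1\big)^{1/2}.$$
As $|x_1|\to\infty$, the mean of the minimum is $|x_1|-1/\sqrt\pi+o(1)$. On $\mathcal E$, the mean of the last term is $O(\eta^{1/8})$. So there is an absolute $r_0$ such that the drift is at most $-1/2$ on $\mathcal E\cap\{|x_1|>r_0\}$. On the other hand, stationarity, Eq. 6 and Lemma 5 give
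$$\mathbb E[\xi_i(|X_1|-|X_1'|)]=\mathbb E[(\xi_i'-\xi_i)|X_1'|]\le h_i\|X_i'-X_i\|_2\,\|X_i'+X_i\|_4\,\|X_1'\|_4\lesssim\sqrt\eta .$$
With $\mathcal G=\mathcal E\cap\{|X_1|\le r_0\}$, it follows that
$$\mathbb E\xi_i\le3\,\mathbb E[\xi_i;\mathcal G]+O(\sqrt\eta). \tag{11}$$

Now fix $x\in\mathcal G$ and put $\epsilon=5\eta^{1/4}$, so that $\Pr\{|R|\le\epsilon\}\ge3/4$. The density of $h_1Y_1^2$ at $t\in(0,1]$ is $\gtrsim1/(\lambda\sqrt t)$. Hence, for $2\epsilon\le t\le1/2$,
$$f(m+t)\gtrsim\frac1{\lambda\sqrt t},\qquad F(m+t)\le\sqrt{\frac2\pi\cdot\frac{t+\mathbb E|R|}{h_1}}\le\frac1\lambda .$$
The event $\{|R|\le\epsilon,\ Y_i^2\ge x_i^2\}$ has probability at least $1/4$ and is independent of $Y_1$. Restricting to this event and to $3\epsilon\le h_1Y_1^2\le1/4$, we get
$$\mathbb E[B\xi_i'\mid x]=2\lambda(\lambda-1)\,\mathbb E\big[f(J(Y))\,(1-F(J(Y)))^{\lambda-2}\,h_iY_i^2\big]\gtrsim\xi_i\int_{3\epsilon}^{1/4}\frac{dt}t\gtrsim\xi_i\log\frac1\eta .$$
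Since $\mathbb E[B\xi_i']\le1$ by Eq. 6, we obtain $\mathbb E[\xi_i;\mathcal G]\lesssim1/\log(1/\eta)$. Eq. 11 finishes the proof. ∎

**Corollary 1.** *For all $n\ge2$, $\lambda\ge2$ and $\mathcal H\succ0$,*
$$\kappa(\mathcal{HC})\asymp\Lambda\lesssim\log\Big(e+\frac{h_1}{h_2+\dots+h_n}\Big).$$
*In particular, $\kappa(\mathcal{HC})$ is bounded by an absolute constant whenever $h_1\le0.99\operatorname{tr}\mathcal H$.*

*Proof.* Apply Theorem 1 and $\beta\operatorname{tr}\mathcal H\ge\log\lambda^2>1$. ∎

For $\lambda=2$ we also have $\beta\operatorname{tr}\mathcal H\le3$, so the logarithmic bound is attained up to a constant for every Hessian.

## 5 The Analytic Form in High Dimension

In this section we determine the constants when no eigenvalue carries a fixed fraction of the trace. A factor $1+o(1)$ between diagonal matrices is understood uniformly over the diagonal entries.

**Theorem 2.** *Consider any sequence of instances with $\operatorname{tr}\mathcal H/h_1\to\infty$, in one of two cases:*

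- **(F)** *$\lambda$ is fixed, and we put $\ell=c_\lambda^2$;*
- **(G)** *$\lambda\to\infty$ at an arbitrary rate, and we put $\ell=2\log\lambda$.*

*Let $\theta>0$ solve $\sum_ik_*(\theta h_i)=\ell$, where $k_*(s)=\log(1+s)-\frac s{2+s}$. Then*
$$\boxed{\ \mathcal C=\frac{1+o(1)}2\Big[(\theta\mathcal H)^{-1}+(2\mathbf I+\theta\mathcal H)^{-1}\Big],\qquad\mathcal M=\frac{1+o(1)}2\,(\theta\mathcal H)^{-1}.\ }$$

The proof first replaces $B$ by a function $\Theta$ of the parent, and then shows that $\Theta$ is asymptotically constant. Constants in this section may depend on the fixed $\lambda$ of case (F). The symbols $O_P$ and $o_P$ refer to bounds in probability.

We begin with some consequences of the normalization $\beta=1$. We have $D/a_1\ge\operatorname{tr}\mathcal H/h_1\to\infty$, so eventually $\tau\ge1/2$. In case (F), $D\le2\log\lambda$, so $h_1\to0$ while $\operatorname{tr}\mathcal H$ stays bounded. In case (G), $D\to\infty$: a bounded $D$ would force $h_1\to0$, contradicting $2\log\lambda\le(1+h_1)D$. Differentiation gives
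$$\frac1{3+s}\le k_*'(s)\le\frac1{1+s}. \tag{12}$$
Hence $\theta\le3$. Also $\theta\ge1$ in case (G), and $\theta\ge\ell/\operatorname{tr}\mathcal H\gtrsim1$ in case (F).

Define $\Theta=\Theta(X)$ by $K(\Theta,X)=\ell$. We claim that
$$\|\Theta\|_{5/4},\quad\|b_*\|_{5/4},\quad\|1/\Theta\|_2,\quad\|B\|_{21/20}\quad\text{are bounded.} \tag{13}$$
The first two bounds follow from Lemma 7, with $\zeta=0$ for $\Theta$. The third follows from Lemma 5, together with Eq. 7 in case (G), and with $\ell\le\Theta^2\sum(h_i^2+h_i\xi_i)$ in case (F). For the last, Eq. 2 gives
$$\mathbb EB^{21/20}=\mathbb E\Big[b_*^{21/20}\Big(\frac{(\lambda-1)U_2}{1-U_2}\Big)^{1/20}\Big].$$
The inner fraction has a moment of order $1/2$ bounded uniformly in $\lambda$, so Hölder's inequality applies.

### 5.1 Selection as Seen by a Few Coordinates

**Lemma 9.** *Fix $m$, and put $B_G=\mathbb E[B\mid X,X'_G]$ for a set $G$ of at most $m$ coordinates. Then $\|B_G-\Theta\|_{41/40}\to0$, uniformly in $G$.*

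*Proof.* Take an arbitrary sequence of such sets. By Eq. 13 and interpolation, convergence in $L^1$ suffices. Since $\mathbb EB_G=\mathbb Eb_*$, it is enough to prove
$$\text{(a)}\quad\mathbb Eb_*\le\mathbb E\Theta+o(1),\qquad\qquad\text{(b)}\quad\mathbb E(\Theta-B_G)_+\to0 .$$

Let $J_G(y)=\sum_{i\in G}h_iy_i^2$ and $j=J_G(X')$. Let $\hat F,\hat f,\hat K$ be the analogues of $F,f,K$ for the coordinates outside $G$. Given $X$, the pair $(\omega_2,X_G')$ has density $-w'(s)\varphi(y-X_G)\hat F(s-J_G(y))$. By Eq. 1, and an integration by parts in the denominator,
$$B_G=\frac{-2\int w'(s)\hat f(s-j)\,ds}{\int w(s)\hat f(s-j)\,ds}=\mathbb E[\hat b\mid X,X_G'],\qquad\hat b=\frac{2\hat f}{\hat F}(\omega_2-j). \tag{14}$$

*Case (F).* Put $\rho=|\mathcal HX|$. As $h_1\to0$ and $\operatorname{tr}\mathcal H^2\to0$, the equation $K(\Theta,X)=c_\lambda^2$ gives $\Theta\rho=c_\lambda+o_P(1)$. Thus $\rho$ and $1/\rho$ are $O_P(1)$. By Lemma 5 and Eq. 6, both $|(\mathcal HX)_G|$ and $j-J_G(X)$ are $o_P(1)$. The limits below hold along every deterministic sequence of values with these properties, and therefore hold in probability.

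For a fresh mutation $Z$,
$$J(X+Z)=J(X)+\operatorname{tr}\mathcal H+2\mathcal HX\cdot Z+(Z^T\mathcal HZ-\operatorname{tr}\mathcal H),$$
and the last term has variance $2\operatorname{tr}\mathcal H^2\to0$. Substitute $s=J(X)+\operatorname{tr}\mathcal H+2\rho z$. Then both $F(s)$ and $\hat F(s-j)$ converge to the normal distribution function $\Phi(z)$. Their logarithms are concave, so their derivatives in $z$ converge to $\varphi(z)$.

It follows that $\rho b_*=\gamma(U_2)+o_P(1)$, where $\gamma(u)=\varphi(\Phi^{-1}(u))/u$. Integration by parts gives
$$\mathbb E\gamma(U_2)=\lambda(\lambda-1)\int\varphi^2(1-\Phi)^{\lambda-2}\,dz=c_\lambda .$$
So $b_*=\Theta\gamma(U_2)/c_\lambda+o_P(1)$, and (a) follows from independence and the uniform integrability in Eq. 13. In Eq. 14 the denominator tends to $1$. By Fatou's lemma, $\rho$ times the numerator is at least $c_\lambda-o_P(1)$. Hence $B_G\ge\Theta-o_P(1)$, which gives (b).

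*Case (G).* We first show that, for fixed $\varepsilon\in(0,1)$,
$$K((1\pm\varepsilon)\Theta,X)-2\log\lambda\to\pm\infty\quad\text{in probability.} \tag{15}$$
With $\alpha_i=th_i/(1+th_i)$, we have $t\,\partial_tK=\sum\alpha_i^2(1+2(1-\alpha_i)X_i^2)$. For $t$ in a compact subset of $(0,\infty)$, this is at least a constant times
$$Q=\sum_{i\notin\mathcal S}a_i^2+\sum_{i\in\mathcal S}a_i^2(1+X_i^2).$$
If $\sum_{i\notin\mathcal S}a_i\ge D/2$, then $Q\ge D/4$. Otherwise Lemma 6 gives $\mathbb E[1/Q]\lesssim1/D$. Since $D\to\infty$, and $\Theta$ and $1/\Theta$ are $O_P(1)$, Eq. 15 follows.

By Lemma 2, $K((1-\varepsilon)b_*,X)\le2\log\lambda+O_P(1)$. Hence $(1-\varepsilon)b_*\le(1+\varepsilon)\Theta$ with probability tending to one. With Eq. 13, this proves (a).

For (b), put $\hat u=\hat F(\omega_2-j)$. The set $\{y:h_iy^2\le\xi_i'+1\}$ contains an interval of length $(1+h_i)^{-1/2}$ with endpoint $X_i'$. Independence of the coordinates of $Y$, and then log-concavity of $F$, give
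$$\hat u\prod_{i\in G}\frac{\varphi(|X_i'-X_i|+1)}{\sqrt{1+h_i}}\le F(\omega_2+m)\le U_2\,e^{mb_*/2}.$$
By Eq. 6, and Lemma 2 for the coordinates outside $G$,
$$\hat K((1+\varepsilon)\hat b,X)\ge2\log\frac1{\hat u}-\frac6\varepsilon\ge2\log\lambda-\sum_{i\in G}\log(1+h_i)-O_P(1).$$
On the other hand, $k(s,v)\ge\log(1+s)-1$ gives
$$\hat K((1-\varepsilon)\Theta,X)\le K((1-\varepsilon)\Theta,X)-\sum_{i\in G}\log(1+h_i)+O_P(1).$$
By Eq. 15, $(1+\varepsilon)\hat b\ge(1-\varepsilon)\Theta$ with probability tending to one. Hence $\mathbb E(\Theta-\hat b)_+\to0$, and (b) follows from Eq. 14 and Jensen's inequality. ∎

### 5.2 Concentration of the Selection Strength

**Lemma 10.** *$\Theta-\theta\to0$ in probability.*

*Proof.* Define
$$V(s)=\frac1{2s}+\frac1{2(2+s)},\qquad d(s,v)=\frac v{(1+s)^2}+\frac1{1+s}-v=\Big(1-\frac1{(1+s)^2}\Big)\big(V(s)-v\big).$$
Under the tilted law $P_t$, the expected change of $x_i^2$ is $d(th_i,x_i^2)$. A direct computation gives $k(s,v)=k_*(s)-\frac s{2+s}d(s,v)$. Insert this into $K(\Theta,X)=\sum k_*(\theta h_i)$, multiply by $(\Theta-\theta)/\Theta$, and use Eq. 12. The result is
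$$D\,\frac{(\Theta-\theta)^2}{\Theta(1+\Theta)}\lesssim\sum_ig_{h_i}(\Theta)\,d(\Theta h_i,X_i^2),\qquad g_h(b)=\frac{(b-\theta)h}{2+bh}. \tag{16}$$
The function $g_h$ is increasing. We use this fact and stationarity to show that the right side has mean at most $o(D)$.

*Step 1: truncation.* Fix a large $L$ with $\theta\in[1/L,L]$, and let $\bar b$ denote the point of $[1/L,L]$ nearest to $b$. Then
$$\big(g_{h_i}(\Theta)-g_{h_i}(\bar\Theta)\big)\,d(\Theta h_i,X_i^2)\le a_i(\Theta+\theta\xi_i)\,\mathbf 1\{\Theta\ne\bar\Theta\}.$$
For $\Theta>L$ this follows from $d\le1$, and for $\Theta<1/L$ it follows from $-d(s,v)\le vs(2+s)/(1+s)^2$. By Eq. 13 and Lemma 5, replacing $g_{h_i}(\Theta)$ by $g_{h_i}(\bar\Theta)$ in Eq. 16 therefore costs at most $\delta_LD$ in expectation, where $\delta_L\to0$ as $L\to\infty$.

In Steps 2 and 3, constants may depend on $L$. For $b\in[1/L,L]$, each of $|g_h|$, $|\partial_bg_h|$ and $|h\,\partial_hg_h|$ is $O(a)$, where $a=h/(1+h)$.

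*Step 2: blocks.* Fix $m$ and put $\epsilon=(a_1/D)^{1/2}\to0$. Sort the eigenvalues into the bins $[(1+\epsilon)^j,(1+\epsilon)^{j+1})$, $j\in\mathbb Z$. Divide each bin into blocks of $m$ indices, leaving fewer than $m$ over.

The quantity $|d(\Theta h_i,X_i^2)|$ is at most $1+2\Theta\xi_i$, and also at most $(\xi_i+1/\Theta)/h_i$. So a leftover index contributes $O(\min\{h_i,1/h_i\})$ to the expectation. Summing geometric series, all leftovers together contribute $O(ma_1/\epsilon)=o(D)$.

Let $G$ be a block and let $h$ be the lower endpoint of its bin. Since $|s\,\partial_sd|\le1+2sv$, replacing $h_i$ by $h$ costs $O(\epsilon a)$ per index. As $d$ is affine in its second argument, the block then contributes $m\,\mathbb E[g_h(\bar\Theta)\,d(s,v)]$, where $s=\Theta h$ and $v=|X_G|^2/m$.

*Step 3: a concave test function.* Define the decreasing function $b(u)$ by $V(b(u)h)=u$, and put
$$P(u)=\int_0^ug_h\big(\overline{b(t)}\big)\,dt .$$
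Then $P$ is concave and $|P'|=O(a)$. Also $|P''|=O(ah)$, because $|b'(u)|\le2h\,b(u)^2$.

Write $d=d(s,v)$. The point $v+d$ lies between $v$ and $V(s)$. For $t$ between $v$ and $v+d$, the difference $b(t)-\Theta$ therefore has the sign of $d$. Consequently $g_h(\bar\Theta)\,d\le P(v+d)-P(v)$. Put $v'=|X_G'|^2/m$. Stationarity and concavity give
$$\mathbb E[g_h(\bar\Theta)\,d]\le\mathbb E[P(v+d)-P(v')]\le-\mathbb E[P'(v')(v'-v-d)]. \tag{17}$$

For $i\in G$, apply Eq. 4 with $\chi=P'(v')\,\chi_i$, where $\chi_i=\frac1{1+s}\big(X_i'+\frac{X_i}{1+s}\big)$, and add $\mathbb E[sX_i'\chi]$ to both sides. This gives
$$\mathbb E\big[P'(v')\big(X_i'^2-X_i^2-d(s,X_i^2)\big)\big]=\mathbb E\Big[\Big(\frac2mP''(v')-(h_iB_G-h\Theta)P'(v')\Big)X_i'\chi_i\Big].$$
All moments of $hX_i'\chi_i$ are bounded, by Lemma 5. By Lemma 9 and Hölder's inequality, the right side is $O(a/m)+o(a)$, uniformly over blocks. Averaging over $i\in G$ bounds Eq. 17 by the same quantity.

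Summing over all blocks, we conclude that
$$\limsup\ \mathbb E\frac{(\Theta-\theta)^2}{\Theta(1+\Theta)}\lesssim\delta_L+\frac{C_L}m,$$
where $C_L$ is independent of $m$. Let $m\to\infty$, and then $L\to\infty$. ∎

### 5.3 Deriving the Covariance

*Proof of Theorem 2.* By Lemmas 9 and 10 and Eq. 13, $\|B_{\{i\}}-\theta\|_{41/40}\to0$ uniformly in $i$. By Lemma 5 and Hölder's inequality, we may therefore replace $B$ by $\theta$ in Eqs. 5 and 6, with error $o(1)$. Put $s=\theta h_i$ and $\Gamma=\mathbb EX_iX_i'$. We obtain
$$s(\mathcal C_{ii}+\Gamma)=1+o(1),\qquad\mathcal C_{ii}-\Gamma=s\Gamma+o(1).$$
Since $\mathcal M_{ii}=(\mathcal C_{ii}+\Gamma)/2$, the first equation is the claim for $\mathcal M$. Solving the pair gives $s\,\mathcal C_{ii}=\frac{1+s}{2+s}+o(1)$, uniformly in $s>0$, which is the claim for $\mathcal C$. ∎

**Corollary 2.** *Let $\operatorname{tr}\mathcal H/h_1\to\infty$, with arbitrary population sizes $\lambda\ge2$. Then $\kappa(\mathcal{HM})\to1$ and $\limsup\kappa(\mathcal{HC})\le2$. If moreover $\log\lambda=o(\operatorname{tr}\mathcal H/h_1)$, then*
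$$\boxed{\ \mathcal C=(1+o(1))\,\frac{\operatorname{tr}\mathcal H}{4c_\lambda^2}\,\mathcal H^{-1}.\ }$$

*Proof.* Every subsequence has a further subsequence of type (F) or (G), and $\frac12\le\frac{1+s}{2+s}\le1$. This proves the first two claims. For the last, Eq. 12 and concavity give $\ell\ge\frac{\operatorname{tr}\mathcal H}{h_1}\log(1+\theta h_1/3)$. Hence $\theta h_1\to0$, and so $\ell=(1+o(1))\,\theta\operatorname{tr}\mathcal H/2$. Finally, $\ell/c_\lambda^2\to1$ in both cases. ∎

The factor $2$ is attained whenever $\theta h_1\to\infty$ and $\theta h_n\to0$. For $\mathcal H=\mathbf I$, the last formula recovers the residual distance $n/(2c_\lambda)$ predicted by classical progress-rate theory [2].

## 6 Conclusion

We determined the covariance matrix of the winners of a running $(1,\lambda)$-ES with isotropic mutations and no adaptation. For every $\lambda\ge2$ it is a multiple of the inverse Hessian up to absolute constants, apart from a logarithmic factor in one direction when a single eigenvalue dominates the trace. In high effective dimension, the covariance of the midpoints of consecutive winners is asymptotically proportional to the inverse Hessian at every population size. The covariance of the winners themselves has the same property for subexponential populations. The large populations needed in the static model of [16, 17] are thus a consequence of holding the parent fixed.

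The results concern the limit of a long run at constant mutation strength. We have not bounded the number of generations needed to approach that limit. The absolute constants produced by the proof of Theorem 1 are large, and Theorem 2 comes without a rate. Quantifying these, and treating recombination and noisy evaluations, remain open.
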